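# Order-optimal regularization matrices for the RHSS iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regularization matrix can accelerate the regularized Hermitian and skew-Hermitian splitting (RHSS) iteration method on a given stabilized saddle-point problem. We consider the stationary method with exact inner solves, admit every Hermitian regularization matrix whose shifted form is positive definite, and count the steps that halve every error in the norm in which the method is nonexpansive. For each problem and each iteration parameter, the least possible count is shown to equal an explicit quantity up to absolute constant factors. This quantity depends on the largest eigenvalue of the leading block, an ellipticity constant on the constraint space and a trace. It can stay bounded while the regularization matrices proposed so far need unboundedly many steps. The general upper bound is an existence result based on the solution of the Kadison–Singer problem. Under an additional ellipticity condition an explicit regularization matrix attains the optimal order.

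*Keywords:* stabilized saddle-point problem; Hermitian and skew-Hermitian splitting; regularization matrix; stationary iteration method; optimal convergence.

## 1. Introduction

We study the stabilized saddle-point problem

$$\begin{pmatrix}B&E\\-E^*&C\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}.\tag{1.1}$$

Throughout, $B\in\mathbb C^{p\times p}$ is Hermitian positive definite, $C\in\mathbb C^{q\times q}$ is Hermitian positive semidefinite, $E\in\mathbb C^{p\times q}$, and $\mathrm{null}(C)\cap\mathrm{null}(E)=\{0\}$.

The *Hermitian and skew-Hermitian splitting* (HSS) iteration method of Bai *et al.* (2003) was adapted to (1.1) by Benzi & Golub (2004). Bai & Benzi (2017), for $C=O$, and Bai (2018), for general $C$, added a Hermitian *regularization matrix* $Q$. The resulting *regularized HSS* (RHSS) method depends on $Q$ and on two parameters $\alpha>0$ and $\omega$ only through $\alpha$ and

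$$P=\alpha I+Q+\omega C.$$

It converges whenever $P$ is positive definite (Bai, 2018, Theorem 3.1 and the remark after it), and we call such $P$ *admissible*. On the grounds of eigenvalue clustering, Bai (2018) takes $Q$ to be a combination of $I$, $C$ and $E^*E$, with coefficients tuned by experiment. But $Q$ has $q^2$ real degrees of freedom. What is the most that they can achieve on a given problem?

Earlier quantitative results concern scalar parameters or spectral bounds. Bai *et al.* (2004) and Bai & Golub (2007) optimized variants in which $C=O$ and the leading block is shifted by a multiple of itself. Simoncini & Benzi (2004) bounded the spectrum of the HSS-preconditioned matrix. For related splittings in optimization, parameters or metrics are selected through rates expressed in condition numbers; see Ghadimi *et al.* (2015), Giselsson & Boyd (2017) and Briceño-Arias & Roldán (2026).

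Closest in spirit are Lelièvre *et al.* (2013) and Arnold & Signorello (2022). They show that the best skew-symmetric perturbation of a dissipative differential equation gives a decay rate equal to an average of eigenvalues. Their perturbation is arbitrary and may be arbitrarily large, whereas here time is discrete and only a Hermitian block of order $q$ is free. To our knowledge, the best performance over all $Q$ has not been characterized for individual problems (1.1).

In this paper we give such a characterization. Let $L$ be the RHSS iteration matrix, and let $\tau(\alpha,P)$ be the least $k$ for which $L^k$ has norm at most $1/2$ with respect to

$$|||x|||=\left\|\begin{pmatrix}\alpha I&O\\O&P\end{pmatrix}^{-1/2}\begin{pmatrix}\alpha I&E\\-E^*&P+C\end{pmatrix}x\right\|.\tag{1.2}$$

This norm depends on $\alpha$ and $P$, and it is the one underlying the convergence proof in Bai (2018). Note that $\rho(L)\le2^{-1/\tau}$. Let $\beta_1\le\dots\le\beta_p$ be the eigenvalues of $B$, with orthonormal eigenvectors $\xi_j$, and define

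$$F(t)=C+\frac1\alpha E^*(\alpha I+tB)(\alpha tI+B)^{-1}E,$$

$$\mu=\min\left\{\frac{y^*By+\|\eta\|^2}{\alpha\|y\|^2+\|\eta\|^2}:\ E^*y=C^{1/2}\eta,\ (y,\eta)\ne0\right\},$$

$$\Theta=\mathrm{tr}\big(F(1)^{-1}C\big)+\frac1\alpha\sum_{j=1}^p\xi_j^*E\,F(\beta_j/\alpha)^{-1}E^*\xi_j.$$

The function $F$ passes from the Schur complement $F(0)$, through $F(1)=C+\frac1\alpha E^*E$, to $F(\infty)=C+\alpha^{-2}E^*BE$. The number $\mu$ is a stabilized form of the constant of ellipticity on the kernel (Brezzi & Fortin, 1991). We prove that, with an absolute constant $c$,

$$\frac1{16}\,\mathcal N(\alpha)\le\min_{P}\tau(\alpha,P)\le c\,\mathcal N(\alpha),\qquad \mathcal N(\alpha)=\max\left\{1,\ \frac{\beta_p}{\alpha},\ \frac1\mu,\ \frac q\Theta\right\},\tag{1.3}$$

where the minimum is over all admissible $P$. This holds for every problem (1.1) and every $\alpha>0$, with no commutativity assumption and no loss depending on the dimension.

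Section 2 rewrites the method and collects auxiliary facts. Section 3 proves (1.3) and gives an explicit regularization matrix. Examples follow in Section 4, and Section 5 contains concluding remarks.

## 2. The RHSS iteration method in reflection form

We write $(X;Y)$ for the matrix with $X$ stacked above $Y$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. By Bai (2018, (2.5)–(2.6)), one step maps the error $(y;z)$ to $(y^+;z^+)$, where

$$(\alpha I+B)(\alpha y^++Ez^+)=(\alpha I-B)(\alpha y-Ez),\qquad (P+C)z^+-E^*y^+=(P-C)z+E^*y.\tag{2.1}$$

Put $d=p+q$ and

$$\hat B=\mathrm{Diag}(B/\alpha,\,I_q),\qquad J=(E/\sqrt\alpha;\,C^{1/2})F(1)^{-1/2},$$

$$T=(I-\hat B)(I+\hat B)^{-1},\qquad D=(I-T^2)^{1/2}.$$

Then $J^*J=I$, the matrix $D$ is nonsingular, and

$$I-T=\hat B^{1/2}D,\qquad \hat B^{1/2}(I+T)=D.\tag{2.2}$$

The number $\mu$ is the least Rayleigh quotient of $\hat B$ on $\mathrm{null}(J^*)$. Let $(b_j,e_j)$ be orthonormal eigenpairs of $\hat B$. For positive semidefinite $\hat P$ set

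$$\hat F(t)=J^*(I+t\hat B)(tI+\hat B)^{-1}J,\qquad\theta(\hat P)=\sum_{j=1}^d e_j^*J\big(b_j\hat P+\hat F(b_j)\big)^{-1}J^*e_j.$$

Since $\hat F(t)=F(1)^{-1/2}F(t)F(1)^{-1/2}$, we have $\theta(\hat P)\le\theta(O)=\Theta$.

To any $\Sigma\in\mathbb C^{\ell\times q}$ we attach the matrices

$$\mathcal K=(J;\Sigma),\qquad\mathcal R=I-2\mathcal K(\mathcal K^*\mathcal K)^{-1}\mathcal K^*,\qquad\mathcal T=\mathrm{Diag}(T,-I_\ell),$$

$$\mathcal D=(D;O),\qquad\mathcal L=\mathcal T\mathcal R.$$

Thus $\mathcal R$ is a reflection and $\mathcal L$ is a contraction. Let $\hat\tau$ be the least $k$ with $\|\mathcal L^k\|\le1/2$.

**Lemma 2.1** Let $\Sigma\in\mathbb C^{q\times q}$ be nonsingular and $P=F(1)^{1/2}\Sigma^*\Sigma F(1)^{1/2}$. Then $\rho(\mathcal L)<1$ and $\tau(\alpha,P)\le\hat\tau\le\tau(\alpha,P)+1$.

*Proof.* Suppose that $\mathcal Lx=\lambda x$ with $|\lambda|=1$. Write $x=(u;w)$, $\mathcal Rx=(v;w')$ and $x-\mathcal Rx=2\mathcal Kz$. Equality of norms gives $Dv=0$, so $v=0$, $u=0$ and $z=0$. Then $0=\mathcal K^*x=\Sigma^*w$, and $x=0$.

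Next put $S=\Sigma F(1)^{1/2}$ and $K=\mathcal KF(1)^{1/2}$, and map an error $(y;z)$ to

$$x=\big(\sqrt\alpha\,y+Ez/\sqrt\alpha;\ 0;\ S^{-*}((P+C)z-E^*y)\big).$$

This is an isometry from the norm (1.2) onto the vectors with zero middle block. We have $K^*x=K^*Kz$, so $\mathcal Rx=x-2Kz$. By (2.1), $\mathcal Lx$ is the image of $(y^+;z^+)$. The claim follows because the vectors with zero middle block contain the range of $\mathcal L$. □

Below, $\int$ is the mean over the unit circle $\lambda=e^{\mathrm i\phi}$, and a dot denotes $\mathrm d/\mathrm d\phi$. The next lemma is a discrete form of a known resolvent estimate; see Wei (2021).

**Lemma 2.2** If $\mathcal L$ is a contraction, $N\ge2$ and $\|\mathcal L^N\|>1/2$, then $\|\mathcal Lx-\lambda x\|\le9/N$ for some unit vector $x$ and some $|\lambda|=1$.

*Proof.* Take a unit vector $x_0$ with $\|\mathcal L^Nx_0\|>1/2$, and put $x(\lambda)=\sum_{k=0}^N\sin(k\pi/N)\lambda^{-k}\mathcal L^kx_0$. Parseval's identity gives $\int\|x\|^2\ge N/8$ and $\int\|(\mathcal L-\lambda I)x\|^2\le\pi^2/N$. □

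For a Hermitian contraction $\mathcal S$ of the same order as $\mathcal T$, define

$$G_{\mathcal S}(\lambda)=\mathcal S(\lambda I-\mathcal T\mathcal S)^{-1}\mathcal D,\qquad\Phi_{\mathcal S}(\lambda)=\mathcal D^*G_{\mathcal S}(\lambda)-T.$$

Parts (i) and (ii) of the following lemma are standard facts about characteristic functions (Sz.-Nagy & Foias, 1970).

**Lemma 2.3**

(i) We have $\sum_{k\ge0}(\mathcal{TS})^k\mathcal D\mathcal D^*(\mathcal{TS})^{*k}\le I$. On the unit circle $G_{\mathcal S}$ has no pole, $\int G_{\mathcal S}G_{\mathcal S}^*\le I$ and $\|\Phi_{\mathcal S}\|\le1$.

(ii) If $\mathcal S$ is unitary, then $\Phi_{\mathcal S}$ is unitary on the circle and $\mathrm i\,\Phi_{\mathcal S}^*\dot\Phi_{\mathcal S}=G_{\mathcal S}^*G_{\mathcal S}$.

(iii) For every $\Sigma$ we have $\int\|\Phi_{\mathcal R}-\Phi_I\|_F^2=4\,\theta(\Sigma^*\Sigma)$.

*Proof.* The series in (i) is bounded by a telescoping one, as $\mathcal D\mathcal D^*\le I-(\mathcal{TS})(\mathcal{TS})^*$. Hence the rational function $G_{\mathcal S}$ has square summable Laurent coefficients, which gives the claims on $G_{\mathcal S}$.

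Let $x=(\lambda I-\mathcal{TS})^{-1}\mathcal Da$. The unitary matrix $\begin{pmatrix}\mathcal T&\mathcal D\\\mathcal D^*&-T\end{pmatrix}$ maps $(\mathcal Sx;a)$ to $(\lambda x;\Phi_{\mathcal S}a)$, so $\|\Phi_{\mathcal S}\|\le1$. For unitary $\mathcal S$ the same fact gives

$$\Phi_{\mathcal S}(\lambda')^*\Phi_{\mathcal S}(\lambda)=I+(1-\bar\lambda'\lambda)\,G_{\mathcal S}(\lambda')^*G_{\mathcal S}(\lambda),$$

and (ii) follows by differentiation at $\lambda=\lambda'$.

For (iii), let $s=(\lambda-1)/(\lambda+1)$ and

$$Y(\lambda)=\mathcal K^*(\lambda I+\mathcal T)(\lambda I-\mathcal T)^{-1}\mathcal K=\hat F(s)+s\Sigma^*\Sigma.$$

We have $\Phi_I=(I-\lambda T)(\lambda I-T)^{-1}$ and $G_{\mathcal R}=(\lambda\mathcal R-\mathcal T)^{-1}\mathcal D$. The Sherman–Morrison–Woodbury formula shows that $V=\Phi_I^*\Phi_{\mathcal R}$ satisfies

$$I-V=2D(\bar\lambda I-T)^{-1}JY^{-1}J^*(\lambda I-T)^{-1}D.$$

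In particular $Y^{-1}$ is bounded on the circle. It is analytic outside the circle, including at infinity, because $Y+Y^*>O$ there. With $t_j=(1-b_j)/(1+b_j)$,

$$\|\Phi_{\mathcal R}-\Phi_I\|_F^2=2\,\mathrm{Re}\,\mathrm{tr}(I-V)=4\,\mathrm{Re}\sum_j\frac{1-t_j^2}{|\lambda-t_j|^2}\,e_j^*JY(\lambda)^{-1}J^*e_j.$$

Poisson's formula evaluates the $j$th term at $\lambda=1/t_j$, that is, at $s=b_j$. □

By Lemma 2.3(i), any vectors $a_k$ satisfy

$$\Big\|\sum_k\mathcal L^k\mathcal Da_k\Big\|^2\le\sum_k\|a_k\|^2.\tag{2.3}$$

## 3. Optimal convergence properties

We begin with the limit that no regularization matrix can overcome. Its last part counts phase rotations, as in the limits on broadband matching of Fano (1950).

**Theorem 3.1** For the stabilized saddle-point problem (1.1), every $\alpha>0$ and every admissible $P$, it holds that $\tau(\alpha,P)\ge\mathcal N(\alpha)/16$.

*Proof.* Choose $\Sigma$ as in Lemma 2.1. Since $\hat\tau\le2\tau$, it suffices to prove three bounds on $\hat\tau$.

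First let $e$ be a unit eigenvector for the largest eigenvalue of $\hat B$, and let $x=(e;-\Sigma^{-*}J^*e)$. Then $\mathcal Rx=x$, $\|x\|\ge1$ and $\|(I+\mathcal L)x\|=2/(1+\|\hat B\|)$. Hence

$$\tfrac12\le\|x-(-\mathcal L)^{\hat\tau}x\|\le2\hat\tau/(1+\|\hat B\|),$$

so $\hat\tau\ge\frac14\max\{1,\beta_p/\alpha\}$.

Next let $u\in\mathrm{null}(J^*)$ be a unit vector with $u^*\hat Bu=\mu$, and let $x=(u;0)$. Then $\mathcal Rx=x$, and $(I-\mathcal L)x=\mathcal D\hat B^{1/2}u$ by (2.2). By (2.3), $\frac12\le\|x-\mathcal L^{\hat\tau}x\|\le\sqrt{\hat\tau\mu}$, so $\hat\tau\ge1/(4\mu)$.

Finally, Lemma 2.3(ii) gives, for $V=\Phi_I^*\Phi_{\mathcal R}$,

$$\mathrm iV^*\dot V=G_{\mathcal R}^*G_{\mathcal R}-V^*G_I^*G_IV.$$

As $\rho(\mathcal L)<1$ and $\|T\|<1$, telescoping gives $\int\|G_{\mathcal R}\|_F^2=d+q$ and $\int\|G_I\|_F^2=d$. The functions $\mathrm{tr}\,\dot V$ and $\mathrm{tr}(V^{*2}\dot V)=-\mathrm{tr}\,\dot V^*$ have mean zero. Therefore

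$$\int\mathrm{tr}\big[(2I-V-V^*)\,\mathrm iV^*\dot V\big]=2q.$$

Cut the Laurent series of $G_{\mathcal R}$ into groups of $\hat\tau$ terms and use (2.3). This gives $\|G_{\mathcal R}\|\le\sum_{j\ge0}2^{-j}\sqrt{\hat\tau}$, and thus $\mathrm iV^*\dot V\le4\hat\tau I$. Since $2I-V-V^*\ge O$, Lemma 2.3(iii) yields

$$2q\le4\hat\tau\cdot4\theta(\Sigma^*\Sigma)\le16\hat\tau\Theta.$$

Hence $\hat\tau\ge q/(8\Theta)$. □

For the upper bound we use two published results.

* **(MSS)** (Marcus *et al.*, 2015, Theorem 1.4.) Let $\chi_i$ be finitely many independent, finitely supported random vectors in a finite-dimensional complex space, with $\sum_i\mathbb E\chi_i\chi_i^*\le I$ and $\mathbb E\|\chi_i\|^2\le\kappa$. Then $\|\sum_i\chi_i\chi_i^*\|\le(1+\sqrt\kappa)^2$ with positive probability. The original assumes equality with $I$, which is restored by adding short deterministic vectors.
* **(BT)** (Bourgain & Tzafriri, 1987, Theorem 1.2.) There is an absolute constant $c_0>0$ such that any $N$ unit vectors whose Gram matrix has norm at most $\kappa$ contain at least $c_0N/\kappa$ vectors whose Gram matrix is at least $c_0I$.

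Let $0<\epsilon\le1$ satisfy

$$\|\hat B\|\le1/\epsilon,\qquad\mu\ge\epsilon.\tag{3.1}$$

Let $\sigma\le1/10$ be a small absolute constant, to be fixed below, and put $\delta=\sigma^3$ and $r=\sqrt{1-\sigma\epsilon}$. After a unitary change of basis in $\mathbb C^q$ we have $J=(J_0,J_1)$, where $J_0$ has $m\ge0$ columns and

$$J^*\hat BJ=\mathrm{Diag}(B_0,B_1),\qquad B_0<\delta\epsilon I,\qquad B_1\ge\delta\epsilon I.$$

In particular $\|\hat B^{1/2}J_0\|\le\sqrt{\delta\epsilon}$. Put $\Sigma_1=(\epsilon B_1)^{1/2}$ and $\Sigma_\circ=(O,\Sigma_1)\in\mathbb C^{(q-m)\times q}$. Let $\mathcal K_\circ,\mathcal R_\circ,\mathcal T_\circ,\mathcal D_\circ$ be the matrices attached to $\Sigma_\circ$, and let $\mathcal J=(J_0;O)$ and $\Pi=\mathcal J\mathcal J^*$.

The matrix $\Sigma_\circ$ will take care of the directions $J_1$. The $m$ directions $J_0$ are almost undamped, and we shall couple them to the $m$ dissipative motions supplied by the next lemma.

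**Lemma 3.2** Assume (3.1), $\Theta\ge\epsilon q$ and $m\ge1$, and let $\sigma$ be smaller than a suitable absolute constant. Then there are a unitary diagonal matrix $\Lambda\in\mathbb C^{m\times m}$ and a matrix $H$ with $m$ columns such that, with $\tilde H=(I-\Pi)\mathcal T_\circ H\Lambda^*$ and $M=r\Lambda$:

(i) $\Pi H=O$, and the columns of $\tilde H-H$ lie in $\mathrm{range}(\mathcal K_\circ)$;

(ii) $\|H\|^2\le6\sqrt\sigma$;

(iii) the matrix $\Gamma=\sum_{k\ge0}M^{*k}H^*\mathcal D_\circ\mathcal D_\circ^*HM^k$ satisfies $c_0I\le\Gamma\le6I$.

*Proof.* We omit the subscript on $\mathcal K_\circ,\mathcal R_\circ,\mathcal T_\circ,\mathcal D_\circ$. For $0<t,b\le1/\epsilon$ we have $\epsilon tb\le2(1+tb)/(t+b)$. Hence $b_j\Sigma_\circ^*\Sigma_\circ\le2\hat F(b_j)$, and $\theta(\Sigma_\circ^*\Sigma_\circ)\ge\epsilon q/3$.

For $\mathcal S\in\{\mathcal R,I\}$ put $\tilde{\mathcal S}=\mathcal S(I-\Pi)$. As $\mathcal R\Pi=-\Pi$, this is a Hermitian contraction with $\mathcal S-\tilde{\mathcal S}=\pm\Pi$, and

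$$\Phi_{\mathcal S}-\Phi_{\tilde{\mathcal S}}=\pm\lambda\big[\mathcal D^*(\lambda I-\mathcal{ST})^{-1}\mathcal J\big]\big[\mathcal J^*(\lambda I-\mathcal T\tilde{\mathcal S})^{-1}\mathcal D\big].$$

By Lemma 2.3(i), the squared Frobenius norm of the first bracket has mean at most $m$. To bound the second, let $x=(\lambda I-\mathcal T\tilde{\mathcal S})^{-1}\mathcal Da$, and let $v$ be the first block of $\tilde{\mathcal S}x$. Since $J_0^*v=0$, (2.2) gives

$$\lambda\mathcal J^*x=J_0^*\big((T-I)v+Da\big)=J_0^*\hat B^{1/2}(a-\Phi_{\tilde{\mathcal S}}a).$$

So the second bracket has norm at most $2\sqrt{\delta\epsilon}$. Put $\Delta=G_{\tilde{\mathcal R}}-G_{\tilde I}$. Lemma 2.3(iii) and the triangle inequality yield

$$\vartheta:=\int\|\mathcal D^*\Delta\|_F^2\ge\big(\sqrt{4\epsilon q/3}-4\sqrt{\delta\epsilon q}\big)^2\ge\epsilon q.$$

Moreover $\int\Delta\Delta^*\le4I$ and $\|\mathcal D^*\Delta\|\le2$.

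By (3.1), at most $q$ of the $b_j$ are smaller than $\epsilon$, and the others satisfy $4b_j/(1+b_j)^2\ge\epsilon$. Thus $\mathcal D\mathcal D^*$ has at most $2q$ eigenvalues below $\epsilon$, and

$$\int\|\Delta\|_F^2\le8q+\vartheta/\epsilon\le9\vartheta/\epsilon.$$

Let $h=\Delta(\lambda)a$, and put $x_1=(\lambda I-\mathcal T\tilde{\mathcal R})^{-1}\mathcal Da$ and $x_2=(\lambda I-\mathcal T\tilde I)^{-1}\mathcal Da$. Then $h=(I-\Pi)(\mathcal Rx_1-x_2)$ and $\lambda(x_1-x_2)=\mathcal Th$. Therefore

$$\Pi h=0,\qquad\bar\lambda(I-\Pi)\mathcal Th-h=(I-\Pi)(x_1-\mathcal Rx_1)\in\mathrm{range}(\mathcal K).\tag{3.2}$$

At the finitely many $\lambda$ where an inverse fails to exist, the two conditions on $h$ hold by continuity.

Now draw $\lambda$ and a column $h_0$ of $\Delta(\lambda)$ with probability density $\|\mathcal D^*h_0\|^2/\vartheta$, and set

$$h=\sqrt{\sigma\epsilon}\;h_0/\|\mathcal D^*h_0\|,\qquad\psi=\big((r\lambda)^k\mathcal D^*h\big)_{k\ge0}\in\ell^2.$$

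Then $\|\psi\|=1$. For a sequence $(a_k)\in\ell^2$, Parseval's identity gives

$$\mathbb E|\langle\psi,(a_k)\rangle|^2\le\frac{\sigma\epsilon}\vartheta\int\Big\|(\mathcal D^*\Delta)^*\sum_k(r\bar\lambda)^ka_k\Big\|^2\le\frac{4\sigma}q\sum_k\|a_k\|^2.$$

Similarly $\mathbb Ehh^*\le(4\sigma/q)I$ and $\mathbb E\|h\|^2\le9\sigma$. The integrands are norm continuous in $\lambda$. On replacing the integrals by fine Riemann sums, we obtain a finitely supported distribution with

$$\mathbb E\psi\psi^*\le(5\sigma/q)I,\qquad\mathbb Ehh^*\le(5\sigma/q)I,\qquad\mathbb E\|h\|^2\le10\sigma.$$

Let $n_0=\lceil6/c_0\rceil$, and require $10n_0\sqrt\sigma\le1$. The vector $\chi=(\sigma^{-1/4}h;\psi)$ satisfies $\mathbb E\chi\chi^*\le(10\sqrt\sigma/q)I$ and $\mathbb E\|\chi\|^2\le2$. By (MSS), there are $n_0q$ samples with $\|\sum\chi_i\chi_i^*\|\le(1+\sqrt2)^2<6$. By (BT), we can keep $m\le q$ of them so that the Gram matrix of their $\psi_i$ is at least $c_0I$.

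Collect these $h_i$ in $H$ and these $\lambda_i$ in $\Lambda$. The Gram matrix of the $\psi_i$ is $\Gamma$, so (ii) and (iii) hold, and (i) is (3.2). □

**Theorem 3.3** There is an absolute constant $c$ such that, for every stabilized saddle-point problem (1.1) and every $\alpha>0$, the following statements hold.

(i) Some admissible $P$ satisfies $\tau(\alpha,P)\le c\,\mathcal N(\alpha)$.

(ii) Let $\nu$ be the smallest eigenvalue of $F(1)^{-1}F(\infty)$, and let $\epsilon=\min\{1,\alpha/\beta_p,\mu,\nu\}$. Then
$$P=\epsilon\,\big(C+\alpha^{-2}E^*BE\big)$$
satisfies $\tau(\alpha,P)\le c/\epsilon$.

*Proof.* For (i) take $\epsilon=1/\mathcal N(\alpha)$, so that (3.1) holds and $\Theta\ge\epsilon q$. For (ii), (3.1) holds and $J^*\hat BJ\ge\epsilon I$, so $m=0$. Whenever $m=0$ we take $\Sigma=\Sigma_1$, which corresponds to $P=\epsilon F(\infty)$. Steps 1 and 2 are then omitted, and all blocks of size $m$ are absent. In every case we show that $\epsilon\hat\tau$ is bounded by an absolute constant, which suffices by Lemma 2.1.

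*Step 1: construction of $\Sigma$.* Take $H,\tilde H,\Lambda,M$ from Lemma 3.2, and define the Hermitian matrices

$$\Gamma_+=\sum_{k\ge0}M^{*k}(H^*H-\tilde H^*\tilde H)M^k,\qquad\Gamma_-=r^{-1}\Lambda H^*\mathcal T_\circ H\Lambda^*.$$

From $\Pi H=O$ and (2.2) we obtain

$$\mathcal J^*\mathcal T_\circ H=-J_0^*\hat B^{1/2}\mathcal D_\circ^*H.\tag{3.3}$$

With $Z=\tilde H^*\tilde H$ we have

$$H^*H-Z=H^*(\mathcal D_\circ\mathcal D_\circ^*+\mathcal T_\circ\Pi\mathcal T_\circ)H+(\Lambda^*Z\Lambda-Z).$$

By (3.3), the contribution of the first term to $\Gamma_+$ lies between $\Gamma$ and $2\Gamma$. The second term contributes

$$(1-r^2)\sum_{k\ge1}r^{2k-2}\Lambda^{*k}Z\Lambda^k-Z,$$

whose norm is at most $\|Z\|\le6\sqrt\sigma$. Also $\|\Gamma_-\|\le12\sqrt\sigma$. Hence, for small $\sigma$, the matrices

$$U=\big(\tfrac12(\Gamma_+-\Gamma_-)\big)^{1/2},\qquad W=\big(\tfrac12(\Gamma_++\Gamma_-)\big)^{1/2}$$

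are positive definite. They and their inverses are bounded by absolute constants independent of $\sigma$. Put

$$X=(\tilde H+\mathcal JU;\ W),\qquad X'=(H+\mathcal JUM;\ -WM).$$

Since $\tilde H^*H=\Lambda H^*\mathcal T_\circ H=\Gamma_-M$, we have

$$X^*X'=\tilde H^*H+(U^2-W^2)M=O,$$

$$X^*X-X'^*X'=Z-H^*H+\Gamma_+-M^*\Gamma_+M=O.$$

Consequently $(X+X')^*(X-X')=O$. Let

$$\mathcal E=\mathrm{range}(\mathcal K_\circ)\oplus\mathbb C^m,\qquad\mathcal F=\{x\in\mathcal E:(X+X')^*x=0\}.$$

The last block $W(I-M)$ of $X+X'$ is nonsingular. So $\mathcal F$ is the range of $(J;\Sigma)$ for a square matrix $\Sigma=(\Sigma_\circ;\Sigma')$. If $\Sigma z=0$, then $z=(z_0;0)$, and the equation defining $\mathcal F$ reads $(I+M^*)Uz_0=0$. Thus $\Sigma$ is nonsingular.

From now on $\mathcal R,\mathcal T,\mathcal D,\mathcal L$ belong to this $\Sigma$. By Lemma 3.2(i), the columns of $X-X'$ lie in $\mathcal E$, and hence in $\mathcal F$. Those of $X+X'$ are orthogonal to $\mathcal F$. Therefore

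$$\mathcal RX=X',\qquad\mathcal F^\perp=\mathcal E^\perp+\mathrm{range}(X+X').\tag{3.4}$$

*Step 2: the columns of $X$ decay.* By (2.2), (3.3) and (3.4),

$$\mathcal LX-XM=(1-r)(\tilde H\Lambda;O)-(\mathcal JJ_0^*\hat B^{1/2}\mathcal D_\circ^*H;O)-\mathcal D\hat B^{1/2}J_0UM.$$

Insert this into $\mathcal L^NX=XM^N+\sum_{k<N}\mathcal L^{N-1-k}(\mathcal LX-XM)M^k$. Estimate the first term by a geometric series, the second by the Cauchy–Schwarz inequality and Lemma 3.2(iii), and the third by (2.3). The result is

$$\|\mathcal L^NX\|\le r^N\|X\|+\|\tilde H\|+\sqrt{\delta\epsilon N}\,(\sqrt6+\|U\|).$$

For $N=\lceil1/(\sigma^2\epsilon)\rceil$ we have $r^N\le e^{-1/(2\sigma)}$ and $\delta\epsilon N\le2\sigma$. Moreover $\mathcal L^{*N}X'=\mathcal R\mathcal L^NX$. Hence, with an absolute implied constant,

$$\|\mathcal L^NX\|=\|\mathcal L^{*N}X'\|=\mathcal O(\sigma^{1/4}).\tag{3.5}$$

*Step 3: approximate eigenvectors.* Suppose that $\epsilon\hat\tau\to\infty$ along a sequence of problems, with $\sigma$ fixed. The symbol $o(\cdot)$ refers to Euclidean norms along this sequence. Lemma 2.2 provides unit vectors $x$ and unimodular numbers $\lambda$ with $\mathcal Lx=\lambda x+o(\epsilon)$. Write

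$$x=(u;w),\qquad\mathcal Rx=(v;w'),\qquad x-\mathcal Rx=2(Jz;\Sigma z).$$

Split $w=(w_1;w_0)$ and $w'=(w_1';w_0')$ according to the rows of $\Sigma_\circ$ and $\Sigma'$, and split $z=(z_0;z_1)$ according to the columns of $J_0$ and $J_1$. Since $\|Dv\|^2=1-\|\mathcal Lx\|^2$,

$$Tv=\lambda u+o(\epsilon),\qquad w'=-\lambda w+o(\epsilon),\qquad Dv=o(\sqrt\epsilon).\tag{3.6}$$

By (2.2) and (3.1), this implies

$$(I-T)v=o(1),\qquad2\sqrt\epsilon\,\hat B^{1/2}v=\sqrt\epsilon\,Dv+\sqrt\epsilon\,\hat B^{1/2}(I-T)v=o(1).\tag{3.7}$$

With $N$ as in Step 2 we have $\mathcal L^Nx=\lambda^Nx+o(1)$. As $\mathcal L$ is a contraction, also $\mathcal L^{*N}x=\bar\lambda^Nx+o(1)$. By (3.5), both $X^*x$ and $X'^*x$ are $\mathcal O(\sigma^{1/4})+o(1)$. Up to terms of order $\sigma^{1/4}$ coming from $\tilde H$ and $H$, these two vectors are $UJ_0^*u+Ww_0$ and $M^*(UJ_0^*u-Ww_0)$. We can therefore fix the absolute constant $\sigma$ so that

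$$\|J_0^*u\|^2+\|w_0\|^2\le\tfrac14+o(1).\tag{3.8}$$

After passing to a subsequence, either $|\lambda^2-1|/\epsilon$ is bounded away from zero, or $\lambda=\pm1+o(\epsilon)$ with a fixed sign. In the second case we may take $\lambda=\pm1$. We contradict (3.8) in each case.

*Step 4: $|\lambda^2-1|/\epsilon$ is bounded away from zero.* The numbers $x^*\mathcal Rx$ and $(\mathcal Rx)^*\mathcal T(\mathcal Rx)=\lambda x^*\mathcal Rx+o(\epsilon)$ are real, and $|\mathrm{Im}\,\lambda|=|\lambda^2-1|/2$. So both are $o(1)$. The second one equals $v^*Tv-\|w'\|^2$. By (3.6) and (3.7), it follows that $\|w\|^2\to1/2$.

Next, (3.6) gives

$$(1+\lambda)w_1=2\Sigma_\circ z+o(\epsilon),\qquad2\lambda Jz=(I+T)v-(1+\lambda)v+o(\epsilon).$$

Since $\|\Sigma_\circ z\|\le\sqrt\epsilon\,\|\hat B^{1/2}Jz\|$, we obtain from (2.2), (3.6) and (3.7) that

$$|1+\lambda|\,\|w_1\|\le o(\epsilon)+|1+\lambda|\,o(1).$$

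As $|1+\lambda|\ge|\lambda^2-1|/2$, we have $w_1=o(1)$. Thus $\|w_0\|^2\to1/2$, contrary to (3.8).

*Step 5: $\lambda=\pm1$.* By (3.4),

$$x+\mathcal Rx=(a_1;a_2;0)+(X+X')\zeta,\qquad J_0^*a_1=0,\qquad J_1^*a_1+\Sigma_1a_2=0.$$

In particular,

$$w_0+w_0'=W(I-M)\zeta,\qquad J_0^*(u+v)=U(I+M)\zeta.\tag{3.9}$$

If $\lambda=1$, then $w_0+w_0'=o(\epsilon)$. If $\lambda=-1$, then $J_0^*(u+v)=J_0^*\hat B^{1/2}Dv+o(\epsilon)=o(\epsilon)$. In both cases $M\zeta=\lambda\zeta+o(\epsilon)$. Since $1-r\ge\sigma\epsilon/2$, we infer that $\zeta=o(1)$ and $\Lambda^*\zeta=\lambda\zeta+o(\epsilon)$. Furthermore,

$$\|\mathcal D_\circ^*H\zeta\|^2=\zeta^*\Gamma\zeta-(M\zeta)^*\Gamma(M\zeta)=o(\epsilon).$$

Put $(\tilde v;\tilde w)=(v;w_1')-H\zeta$. Then $\tilde v=v+o(1)$, $\tilde w=w_1'+o(1)$ and $D\tilde v=o(\sqrt\epsilon)$. By (3.6) and the definition of $\tilde H$,

$$a_1=(I-J_0J_0^*)(I+\lambda T)\tilde v+o(\epsilon),\qquad a_2=(1-\lambda)\tilde w+o(\epsilon).\tag{3.10}$$

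Let $\lambda=1$. Then $a_2=o(\epsilon)$, and so $J^*a_1=o(\epsilon)$ because $\|\Sigma_1\|\le1$. By (3.9), $J_0^*(I+T)\tilde v=o(1)$. Hence (3.10) and (2.2) give $\hat B^{1/2}a_1=o(\sqrt\epsilon)$. Applying $\mu\ge\epsilon$ to $a_1-JJ^*a_1\in\mathrm{null}(J^*)$, we find that $a_1=o(1)$, and thus $u+v=o(1)$. By (3.6) and (3.7), also $u-v=o(1)$. Consequently $u$ and $z$ are $o(1)$, and $w_1=\Sigma_\circ z+o(\epsilon)=o(1)$. So $\|w_0\|\to1$, contrary to (3.8).

Let $\lambda=-1$. By (3.10), $J_1^*a_1=J_1^*\hat B^{1/2}D\tilde v+o(\epsilon)$. We have

$$\|\Sigma_1^{-1}J_1^*\hat B^{1/2}\|\le\epsilon^{-1/2},\qquad\|\Sigma_1^{-1}\|\le1/(\sqrt\delta\,\epsilon).$$

So $a_2=-\Sigma_1^{-1}J_1^*a_1=o(1)$, and $w_1=o(1)$ by (3.10). Also $2\Sigma_1z_1=w_1-w_1'=o(\epsilon)$, whence $z_1=o(1)$. Finally $u+v=(I-T)v+o(\epsilon)=o(1)$, so $u=J_0z_0+o(1)$. Thus $\|J_0^*u\|^2+\|w_0\|^2\to1$, again contrary to (3.8). □

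Theorems 3.1 and 3.3(i) prove (1.3). They also reduce the joint choice of $\alpha$, $\omega$ and $Q$, up to a constant factor, to the minimization of the scalar function $\mathcal N(\alpha)$.

The explicit matrix in Theorem 3.3(ii) requires only products of the given blocks and one scalar. By Theorem 3.1 it has the optimal order whenever $\nu\ge\min\{1,\alpha/\beta_p,\mu\}$.

**Remark 3.4** We have $\hat F(t)\le\max\{t,1/t\}I$ and

$$\hat F(t)^{-1}\le J^*(tI+\hat B)(I+t\hat B)^{-1}J\le tI+J^*\hat BJ.$$

Therefore

$$\sum_j\min\{b_j,1/b_j\}\,\|J^*e_j\|^2\le\Theta\le2\,\mathrm{tr}(J^*\hat BJ).$$

It follows that $\mathcal N(\alpha)\le\max\{\beta_p/\alpha,\alpha/\beta_1\}$, so $\inf_\alpha\mathcal N(\alpha)$ never exceeds $\sqrt{\beta_p/\beta_1}$. It also follows that, for $\alpha\ge\beta_p$, the number $\Theta$ is within a factor 2 of $\mathrm{tr}(F(1)^{-1}F(\infty))$.

**Remark 3.5** An admissible $P$ may correspond to an indefinite $Q$. The scaling $(E,C,P)\mapsto(\gamma E,\gamma^2C,\gamma^2P)$ changes neither $\tau$ nor $\mathcal N$. After this scaling of the second equation and unknown, with $\gamma$ large, the matrices in Theorem 3.3 are realized by $\omega=0$ and a positive semidefinite $Q$.

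## 4. Examples

The following analytic examples show that the gain from regularization can be unbounded, and that it can also be severely limited.

**Example 4.1** Let $p=q$, $C=O$ and $E$ be nonsingular. Then $\mu=1$ and

$$\Theta=\sum_{j=1}^p\frac{2\alpha\beta_j}{\alpha^2+\beta_j^2}.$$

For $\alpha=\beta_p$, some admissible $P$ therefore gives $\tau\le c\,\beta_p/\bar\beta$, where $\bar\beta=\mathrm{tr}(B)/p$. The smallest eigenvalue of $B$ has been replaced by the mean eigenvalue.

For comparison take $E=I$. The HSS method and all choices (a)–(c) in Bai (2018, Remark 3.3) then make $P$ a multiple of $I$. So $L$ splits into blocks of order 2 with determinants $(\alpha-\beta_j)/(\alpha+\beta_j)$. With $\kappa=\beta_p/\beta_1$, this gives

$$\rho(L)^2\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

for all parameter values. If $B$ is the five-point Dirichlet Laplacian on the unit square with step size $h$, these methods need at least order $h^{-1}$ steps. In contrast, $\beta_p/\bar\beta<2$.

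In this case a diagonal matrix already achieves a bounded count. Scale $B$ to have diagonal entries 4, take $\alpha=8$, and let $P$ have two fixed, distinct positive values on the red and the black nodes. The red–black sign matrix transforms $B$ into $8I-B$. Hence the problem splits into scalar blocks with $B=4$ and blocks with $B=\mathrm{Diag}(\beta,8-\beta)$, $0<\beta<4$. In the latter blocks $P$ is a fixed nondiagonal matrix of order 2.

Each block converges by Lemma 2.1, and so does the block with $\beta=4$. In the limiting block $\beta=0$, an eigenvector $(u;w)$ of $\mathcal L$ with $|\lambda|=1$ has $Dv=0$, so $u$ is a multiple of the first coordinate vector and $v=\lambda u$. The reflection then gives

$$(1+\lambda)w=(1-\lambda)\Sigma u,\qquad(1+\lambda)u=-(1-\lambda)\Sigma^*w.$$

Hence $(1+\lambda)^2u=-(1-\lambda)^2\Sigma^*\Sigma u$. As $\Sigma^*\Sigma=8P$ is not diagonal, $u=0$, and then $w=0$. By compactness of $[0,4]$, $\tau$ is bounded independently of $h$.

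**Example 4.2** Let $C=O$ and $p>q$, and let $\beta_K$ be the least Rayleigh quotient of $B$ on $\mathrm{null}(E^*)$. Then $\mu=\min\{1,\beta_K/\alpha\}$, and Theorem 3.1 gives

$$\tau(\alpha,P)\ge\tfrac1{16}\sqrt{\beta_p/\beta_K}$$

for all $\alpha$ and all admissible $P$. Whenever $\beta_p/\beta_K$ grows like $h^{-2}$, no regularization matrix reduces the count below order $h^{-1}$.

**Example 4.3** Let $E=C=I$ and $\beta_1=1$. Then $\mu=2/(\alpha+1)$, so every admissible RHSS method has $\tau\ge\frac1{16}\sqrt{\beta_p/2}$. On the other hand, the HSS iteration matrix with $\alpha=1$ is similar to

$$\begin{pmatrix}(I-B)(I+B)^{-1}&O\\O&O\end{pmatrix}\begin{pmatrix}O&-I\\I&O\end{pmatrix},$$

whose square is zero. Thus, for $C\ne O$, HSS can terminate in two steps on problems where the best RHSS method is arbitrarily slow.

## 5. Concluding remarks

For the stationary RHSS method with exact inner solves, measured in the norm (1.2), the best regularization matrix needs a number of steps of order $\mathcal N(\alpha)$ to halve the error. Regularization cannot remove the effect of large eigenvalues of $B$, or of poor ellipticity on the constraint space. All other slow components can share the available dissipation, whose total is measured by $\Theta$.

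The matrix in Theorem 3.3(i) is obtained nonconstructively. It may be dense, and it may be complex even for real data. We have not estimated the constant $c$, and Theorem 3.1 is not a lower bound on the spectral radius or for Krylov subspace acceleration. Theorem 3.3(ii) and Example 4.1 give explicit matrices of optimal order in special cases. It remains open when a sparse matrix of optimal order exists in general.
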